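# The Asymptotic Minimax Cost of Mask Correlation in Snapshot Compressive Imaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Snapshot compressive imaging (SCI) encodes $B$ frames of $n$ pixels into one image using binary masks. Zhao and Jalali bounded the recovery error for signals of dynamic range $\rho$ that admit a compression code with $r$ bits per frame and distortion $\delta$. We determine how far such bounds can be improved by any decoder, including the leading constant, in a many-frame regime. Fix a stationary mask law of density $p$ that satisfies mixing and nondegeneracy conditions, and let $\Delta=\frac{\rho B}{2}\sqrt{\delta r\ln 2/n}$. For noiseless measurements, if $Br\to\infty$ and $\delta\ll\Delta\ll\min\{B\delta,\rho^2\}$, the minimax mean squared error is
$$(1+o(1))\sqrt{\frac{2p}{(1-p)\eta}}\;\Delta .$$
The efficiency $\eta\in(0,1]$ is given by a variational formula, and it equals one exactly when the mask entries are uncorrelated. For independent frames with normalized spatial spectrum $S$, it is $(\int\sqrt S)^2$. For Markov masks with a long correlation length $\ell$, the limiting error grows like $\sqrt\ell$ under out-of-frame dependence, but only like $\sqrt\ell/\ln\ell$ under in-frame dependence. The decoder that attains the limit is not constructed explicitly.

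## 1 Introduction

A snapshot compressive imaging (SCI) camera multiplies each frame of a video or spectral cube by a mask and records only the sum. A decoder then uses the structure of the scene to separate the frames [2]. Practical masks are binary, and their entries are often correlated in space or across frames.

Zhao and Jalali [1] studied such masks for signals with entries in $[-\rho/2,\rho/2]$ that admit a code with $2^{Br}$ codewords and distortion $\delta$. For i.i.d. $\mathrm{Bern}(p)$ masks, their Theorem 4.1 states that least squares over the codebook satisfies
$$\frac{\|x-\hat x\|^2}{nB}\le\Big(1+\frac{Bp}{1-p}\Big)\delta+\frac{\rho^2B}{p(1-p)}\sqrt{\frac{2(B+u)r}{n}}\tag{1}$$
with probability at least $1-2e^{-ur}$. They obtain weaker guarantees for masks that are Markov within a frame or across frames, and conclude that dependence is harmful. A weaker guarantee, however, may reflect the proof or the decoder rather than the masks.

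**Question.** What is the smallest error that any decoder can guarantee with a given mask law, and how much of it is caused by dependence?

We answer this for noiseless measurements and any fixed *regular* stationary mask law (Definition 2.1). This class contains the i.i.d., in-frame Markov and out-of-frame Markov models of [1]. It also contains non-Markov masks with simultaneous dependence in space and time. Put
$$\Delta=\frac{\rho B}{2}\sqrt{\frac{\delta r\ln2}{n}},$$
and consider the regime
$$Br\to\infty,\qquad \delta\ll\Delta\ll\min\{B\delta,\rho^2\}.\tag{2}$$
It covers small errors lying between the code distortion $\delta$ and the level $B\delta$ at which (1) stops. One example is $\rho=r=1$, $n=B^2$ and $\delta=1/B$. Our contributions are as follows.

1. **An exact limit.** In regime (2), the minimax error is asymptotic to $\sqrt{2p/((1-p)\eta)}\,\Delta$, where $\eta$ depends only on the mask correlations. Each term of (1) exceeds this by an unbounded factor.
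2. **A criterion for harmful dependence.** Every nonzero correlation strictly increases the limit. Dependence without correlation leaves it unchanged.
3. **Closed forms.** We compute $\eta$ for all regular masks with independent frames, and for both Markov models. At the same transition probabilities, in-frame dependence is strictly less harmful than out-of-frame dependence.

### 1.1 Related work

Compression-based recovery was introduced by Jalali and Maleki [3] and applied to SCI with Gaussian masks by Jalali and Yuan [4]. The closest work to ours is [1]. Its analysis has counterparts for untrained networks [5] and saturated sensors [6]. These are upper bounds for particular estimators, and they retain the factor $1+Bp/(1-p)$. Spectral flatness has been studied for convolutional coded apertures under statistical scene models [7, 8], which is a different measurement model.

Several of our tools are borrowed. Treating the incompressible part of a signal as channel noise is familiar from sparse recovery lower bounds [9]. Our converse also uses Arimoto's method [10] and Johnson's list-size argument. Bounding cumulative prediction error by the chain rule follows Yang and Barron [11]. Symmetric whitening, and its optimality, appear in [12]. The trace of a matrix square root also governs correlated noise in differential privacy [13], where it produces a squared logarithm for continual counting [14]. Our contribution is to identify the quantity that governs SCI and to prove bounds that match in the constant.

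### 1.2 Notations

For an array $x=(x_{ij})$, the index $i$ is the frame and $j$ is the pixel. We write $x_j\in\mathbb R^B$ for the values at pixel $j$. The norm $\|\cdot\|$ is Euclidean for signals and is the operator norm for matrices. Distances between sites are $\ell_\infty$ distances. Integrals over frequencies are normalized to total mass one. The notation $a\ll b$ means $a/b\to0$, and $o_P(1)$ denotes convergence to zero in probability.

### 1.3 Outline

Section 2 defines the measurements and masks, and Section 3 defines the minimax error. Section 4 states the results, Section 5 proves them, and Section 6 concludes. The appendices list standard tools and verify regularity for our examples.

## 2 Problem statement

The $n$ pixels form a box $\mathcal P\subset\mathbb Z^d$, with $d\in\{1,2\}$. The case $d=1$ is the vectorized indexing of [1]. In asymptotic statements, all sides of $\mathcal P$ tend to infinity. A signal $x\in[-\rho/2,\rho/2]^{B\times\mathcal P}$ is measured as
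$$y_j=\sum_{i=1}^BD_{ij}x_{ij}=\langle D_j,x_j\rangle,\qquad j\in\mathcal P .$$
The decoder sees $y$ and the masks $D$.

The masks are the restriction of a stationary $\{0,1\}$-valued field on $\mathbb Z\times\mathbb Z^d$ with mean $p\in(0,1)$. Its correlation function and spectrum are
$$\gamma(l,t)=\frac{\operatorname{Cov}(D_{ij},D_{i+l,j+t})}{p(1-p)},\qquad S(\theta,\omega)=\sum_{l,t}\gamma(l,t)e^{-\mathrm i(l\theta+t\cdot\omega)} .$$

**Definition 2.1.** The mask law is *regular* if $\sum|\gamma(l,t)|<\infty$ and there is a constant $C_0$ for which the following holds for every $B$. Let $g\ge C_0$ and $\varphi(g)=C_0e^{-g/C_0}$. Let $\mathcal U$ be a finite, possibly empty, set of pixels at distance at least $g$ from pixels $j$ and $j'$. A subscript $\mathcal U$ denotes conditioning on any possible value of the masks on $\mathcal U$. Then:

- **(R1)** $\operatorname{Cov}(D_j)\succeq C_0^{-1}I$.
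- **(R2)** $\|\mathbb E_{\mathcal U}D_j-p\mathbf 1\|_\infty\le\varphi(g)$ and $\|\operatorname{Cov}_{\mathcal U}(D_j,D_{j'})-\operatorname{Cov}(D_j,D_{j'})\|\le\varphi(g)$.
- **(R3)** $\mathbb E_{\mathcal U}\exp\langle D_j-\mathbb E_{\mathcal U}D_j,v\rangle\le\exp(C_0\|v\|^2)$ for all $v\in\mathbb R^B$.

The Markov models of [1] use a stationary chain with transition probabilities $\Pr(1|0)=q_0$ and $\Pr(0|1)=q_1$. We assume $q_0,q_1\in(0,1)$ and write
$$p=\frac{q_0}{q_0+q_1},\qquad\alpha=1-q_0-q_1 .$$
In the *in-frame* model, $d=1$ and each frame carries an independent copy of the chain. In the *out-of-frame* model, each pixel carries an independent copy.

Both models are regular, as is every finitely dependent stationary field satisfying (R1); see Appendix B. Masks that are exact translates of one pattern are not covered.

## 3 Compression-based SCI recovery

Let $r,\delta>0$. For a codebook $\mathcal C$ in the cube $[-\rho/2,\rho/2]^{B\times\mathcal P}$, let $\mathcal Q(\mathcal C)$ be the set of signals $x$ in the cube with $\min_{c\in\mathcal C}\|x-c\|^2\le nB\delta$. Every signal class considered in [1] lies in such a set with $|\mathcal C|\le2^{Br}$, because clipping codewords to the cube cannot increase distortion. Conversely, each such set has a code of rate $r$ and distortion at most $\delta$.

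The best guarantee in terms of $(r,\delta)$ is therefore
$$\mathcal E^*=\sup_{|\mathcal C|\le2^{Br}}\ \inf_{\hat x}\ \sup_{x\in\mathcal Q(\mathcal C)}\frac{\mathbb E\|x-\hat x(y,D)\|^2}{nB}.$$
As in [1], the signal is fixed before the masks are drawn. The infimum is over all functions of $(y,D)$.

Allowing other decoders matters, because the first term of (1) is tight for least squares. To see this, fix an even $B$ and a small $\delta$. Take $x_{ij}=\sqrt\delta$ and the two codewords $0$ and $(\sqrt\delta+(-1)^ia)_{ij}$. With i.i.d. masks and $n\to\infty$, their squared measurement residuals per pixel tend to $\delta(B^2p^2+Bp(1-p))$ and $a^2Bp(1-p)$. Least squares thus makes error $a^2$ whenever $a^2<(1+Bp/(1-p))\delta$.

## 4 Theoretical results on effect of masks

### 4.1 Regular stationary masks

A *pattern* is a nonconstant random array $w\in[-1,1]^{B\times T}$ that takes finitely many values and is independent of the masks. Here the number of frames $B\ge1$ and the finite set $T\subset\mathbb Z^d$ are arbitrary. With $v=w-\mathbb Ew$, define
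$$V(w)=\frac{\mathbb E\|v\|^2}{B},\qquad \Xi(w)_{jj'}=\frac1B\,\mathbb E\big[\langle D_j-p\mathbf 1,v_j\rangle\langle D_{j'}-p\mathbf 1,v_{j'}\rangle\big].$$
Set
$$\kappa=\inf_w\frac{\operatorname{tr}\big(\Xi(w)^{1/2}\big)}{V(w)},\qquad \eta=\frac{\kappa^2}{p(1-p)},\qquad \Lambda=\sqrt{\frac{2p}{(1-p)\eta}},\tag{3}$$
where the infimum is over patterns of all sizes. We call $\eta$ the *efficiency* of the mask law. It depends only on $\gamma$.

**Theorem 4.1 (achievability).** Fix a regular mask law and $\epsilon>0$. There is a constant $C$, depending only on the law and $\epsilon$, such that
$$\mathcal E^*\le(1+\epsilon)\Lambda\Delta+C\delta\qquad\text{whenever }C\Delta\le B\delta .$$
For all values of the parameters, $\mathcal E^*\le C(\delta+\Delta+\rho^2Br/n)$.

**Theorem 4.2 (converse).** Fix a regular mask law and $\epsilon>0$. Along any sequence satisfying (2), there are codebooks with $|\mathcal C|\le2^{Br}$ that have the following property. For every decoder, some $x\in\mathcal Q(\mathcal C)$ satisfies
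$$\Pr\Big(\frac{\|x-\hat x\|^2}{nB}\ge(1-\epsilon)\Lambda\Delta\Big)=1-o(1),$$
with $o(1)$ uniform over decoders. Consequently, in regime (2),
$$\mathcal E^*=(1+o(1))\sqrt{\frac{2p}{(1-p)\eta}}\;\Delta .\tag{4}$$

The obstruction comes from the nonzero mean of the masks. A compression residual that is constant in time is amplified by about $Bp$. A signal with zero temporal mean is amplified only by order $\sqrt B$. A faint static residual can therefore hide which codeword is present. It does so most economically when its spatial covariance is proportional to $\Xi^{1/2}$.

The next theorem relates $\eta$ to the spectrum.

**Theorem 4.3.** For a regular mask law, let $\Psi(\theta)=\int\sqrt{S(\theta,\omega)}\,d\omega$. Then
$$0<\min_\theta\Psi(\theta)\le\sqrt\eta\le\min\Big\{\Psi(0),\ \Psi(\pi),\ 2\min_\theta\Psi(\theta)\Big\}.\tag{5}$$
Moreover, $\eta\le1-\gamma(l,t)^2/4$ for every $(l,t)\ne(0,0)$. In particular, $\eta=1$ if and only if distinct mask entries are uncorrelated.

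### 4.2 i.i.d. Bernoulli masks

For i.i.d. masks, $\eta=1$. The two terms of (1) exceed (4) by factors of order at least $B\delta/\Delta$ and $\sqrt{B\rho^2/\delta}$. Both factors diverge in regime (2).

The constant in (4) increases with $p$, so no fixed density is asymptotically optimal in this regime. This is consistent with the empirical observation in [1] that the best density falls as $B$ grows.

We also obtain the number of frames that can be recovered at the accuracy of the code itself.

**Corollary 4.4.** Fix an i.i.d. law, or any other regular law. Let $B\to\infty$ with $B\le n$, $r\ge1$ and $1/n\le\delta/\rho^2\to0$. Then $\mathcal E^*=O(\delta)$ if and only if
$$B=O\Big(\sqrt{\frac{n\delta}{r\rho^2}}\Big).$$

### 4.3 In-frame dependence

**Corollary 4.5.** For a regular law with independent frames and spatial spectrum $S(\omega)$,
$$\eta=\Big(\int\sqrt{S(\omega)}\,d\omega\Big)^2 .$$
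For in-frame Markov masks, this equals
$$\eta_{\rm in}=(1-\alpha^2)\Big(\frac2\pi K(\alpha)\Big)^2,\qquad K(\alpha)=\int_0^{\pi/2}\frac{du}{\sqrt{1-\alpha^2\sin^2u}} .$$

The concentration exponent in [1, Theorem 4.5] loses a factor that is exponentially small in $B$ when $\alpha\ne0$. In regime (2), the minimax error increases only by the constant factor $\eta_{\rm in}^{-1/2}$. Negative correlation costs as much as positive correlation.

Dependence can also be free. Let $(A_j)$ and $(A'_j)$ be independent sequences of fair bits. Set the mask at pixel $j$ to $A_{j-1}\oplus A_{j-2}$ if $(A'_{j-2},A'_{j-1},A'_j)=(0,0,1)$, and to $A_j$ otherwise. Use independent copies in different frames. Given $A'$, the entries are distinct nonzero linear forms in $A$, so they are pairwise independent and $\eta=1$. Yet three consecutive entries have even parity with probability $9/16$.

### 4.4 Out-of-frame dependence

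**Corollary 4.6.** For out-of-frame Markov masks,
$$\eta_{\rm out}=\frac{1-|\alpha|}{1+|\alpha|}.$$
For every $\alpha\neq0$, we have $\eta_{\rm out}<\eta_{\rm in}<1$.

The table gives the factor $\eta^{-1/2}$ by which (4) exceeds its value for i.i.d. masks of the same density.

| $\alpha$ | 0.17 | 0.35 | 0.50 | 0.67 | 0.90 |
|---|---|---|---|---|---|
| In-frame | 1.01 | 1.03 | 1.08 | 1.17 | 1.58 |
| Out-of-frame | 1.19 | 1.44 | 1.73 | 2.25 | 4.36 |

Let $\ell=1/(1-|\alpha|)$ be the correlation length. Since $K(\alpha)\sim\frac12\ln\ell$ as $\ell\to\infty$,
$$\eta_{\rm in}^{-1/2}\sim\frac{\pi}{\sqrt2}\,\frac{\sqrt\ell}{\ln\ell},\qquad \eta_{\rm out}^{-1/2}\sim\sqrt{2\ell}.$$
Here the limit in $\ell$ is taken after the limit (2).

## 5 Proofs

By scaling, we take $\rho=2$. Put $R=Br\ln2$ and $\nu=\Delta/(B\delta)$, so that
$$R=n\Delta\nu=nB\delta\nu^2,\qquad\Lambda=\sqrt2\,p/\kappa .\tag{6}$$
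Theorem 4.3, whose proof is independent of the others, gives $0<\kappa\le1/2$. We fix $\epsilon\in(0,1/10)$ and prove Theorems 4.1 and 4.2 with $O(\epsilon)$ in place of $\epsilon$. Constants $C$ may change from line to line and depend only on the mask law and $\epsilon$.

### 5.1 Proof of Theorem 4.1

We reveal the image block by block. We show that a block on which the codeword is still uncertain must disclose information about it. The total information available is at most $R$.

**Reduction to blocks.** Cube-valued decoders form a compact convex set in the product topology. For a fixed signal, the risk is a finite sum over masks, so it is continuous and convex in the decoder. By the minimax theorem (F3), it suffices to bound the Bayes risk of every finitely supported prior on $\mathcal Q(\mathcal C)$.

Fix such a prior. Let $c=c(x)$ be a nearest codeword, and put $z=x-c$ and $\hat c=\mathbb E[c\mid y,D]$. Extend $x$ and $c$ by zero outside $\mathcal P$, and use the stationary masks there. These extra masks carry no information about $x$ given $(y,D)$.

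Let $c_0=1/(2C_0)$. For an integer $L$, put $m=L^d$, $g=\lfloor\epsilon L/2\rfloor$ and $\beta=m\varphi(g)$. Choose $L$ so large that
$$g\ge C_0,\qquad\varphi(g)\le\min\{\epsilon p,c_0\},\qquad m\sqrt\beta\le\epsilon\kappa c_0 .\tag{7}$$
Place cubes of side $L$ on a grid of period $L+g$. They cover at least a fraction $1-\epsilon$ of the lattice. By averaging over offsets, we may assume that the covered pixels carry at least a fraction $1-\epsilon$ of $\mathbb E\|c-\hat c\|^2$.

Enumerate the cubes that meet $\mathcal P$. Let $O_b$ consist of the masks and measurements on cube $b$. The chain rule gives
$$\sum_bI(c;O_b\mid O_1,\dots,O_{b-1})\le\ln|\mathcal C|\le R.\tag{8}$$

Fix a cube $T$ and condition on the observations from all earlier cubes. Steps 1–4 take place under this conditioning, with arrays restricted to $T$. The masks on $T$ remain independent of $x$, and their law is their conditional law given the earlier masks. Indeed, once those masks are fixed, the earlier measurements are functions of $x$.

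Write $O$ for the observation on $T$ and $\mathsf I=I(c;O)$. Let $\mathbb E_\otimes$ denote expectation under the product of the marginal laws of $c$ and $O$. Define
$$v=c-\mathbb Ec,\qquad\bar D=\mathbb ED,\qquad\xi=D-\bar D,$$
$$V=\frac{\mathbb E\|v\|^2}{B},\qquad V_z=\frac{\mathbb E\|z\|^2}{B},\qquad\tau^2=\frac{\|v\|^2+\|z\|^2}{B}\le8m .$$

**Step 1: whitening.** For $j\in T$, let $X_j=\langle\xi_j,v_j\rangle/\sqrt B$ and $Z_j=\langle\xi_j,z_j\rangle/\sqrt B$. Put
$$\Xi'=\mathbb EXX^\top,\qquad G=(\Xi'+\beta I)^{-1/2}X .$$
By (R3), given $x$, the variables $X_j,Z_j,G_j$ are centered and sub-Gaussian with scale $C\tau$. We claim that
$$\mathbb EGG^\top\preceq I,\qquad\mathbb E\langle X,G\rangle\ge(1-\epsilon)\kappa V.\tag{9}$$
The first statement is immediate, as is the second when $V=0$.

If $V>0$, the conditional law of $c$ on $T$ is a pattern. Let $\Xi$ be its matrix from Section 4.1. Each entry of $c$ has variance at most one, so $\mathbb E\|v_j\|^2\le B$. Conditions (R1) and (R2) then give $\|\Xi'-\Xi\|\le\beta$ and $\operatorname{tr}\Xi'\ge c_0V$.

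If $V>c_0$, then $\Xi'+\beta I\succeq\Xi$, (3) and (7) imply
$$\mathbb E\langle X,G\rangle=\operatorname{tr}(\Xi'+\beta I)^{1/2}-\beta\operatorname{tr}(\Xi'+\beta I)^{-1/2}\ge\kappa V-m\sqrt\beta\ge(1-\epsilon)\kappa V .$$
If $V\le c_0$, then $\beta\le c_0^2$ implies
$$\mathbb E\langle X,G\rangle\ge\frac{\operatorname{tr}\Xi'}{\sqrt{\operatorname{tr}\Xi'+\beta}}\ge\frac{c_0V}{\sqrt{c_0V+\beta}}\ge\frac V{\sqrt2}\ge\kappa V .$$
This proves (9).

**Step 2: centering the measurements.** The residual
$$Y_j=\frac{y_j-\langle D_j,\mathbb Ec_j\rangle}{\sqrt B}=\frac{\langle\bar D_j,v_j+z_j\rangle}{\sqrt B}+X_j+Z_j$$
is a function of $O$. Let $\psi$ denote clipping to $[-\Theta,\Theta]$, with $\Theta$ chosen later. Set
$$F_j=\psi\big(Y_j-\langle\bar D_j,v_j\rangle/\sqrt B\big).$$
Since $\bar D_{ij}\le(1+\epsilon)p$ and $X_j+Z_j$ is centered given $x$,
$$\mathbb EF_j^2\le(1+\epsilon)^2p^2\,\mathbb E\|z_j\|^2+C(V+V_z).$$
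By (F2), $\mathbb E_\otimes F_j^2\le(1+\epsilon)\mathbb EF_j^2+C\Theta^2\mathsf I$.

Under the product law, the quantity subtracted from $Y_j$ is independent of $O$. We can therefore replace it by a constant $a_j$ without increasing the expectation. The variables $\psi_j=\psi(Y_j-a_j)$ then satisfy
$$\sum_j\mathbb E\psi_j^2\le U:=(1+\epsilon)^3p^2BV_z+C(V+V_z)+C\Theta^2\mathsf I.\tag{10}$$
Our test statistic is $f(c,O)=\sum_j\psi_jG_j$.

**Step 3: the mean under the joint law.** Without clipping, the mean would be
$$\sum_j\mathbb E(Y_j-a_j)G_j=\mathbb E\langle X+Z,G\rangle\ge(1-\epsilon)\kappa V-C\sqrt{VV_z}\ge(1-2\epsilon)\kappa V-CV_z .$$
Let $\phi(u)=u-\psi(u)$ and $\pi_j=\Pr(|Y_j-a_j|>\Theta\mid x)$. The function $\phi$ is 1-Lipschitz and vanishes on $[-\Theta,\Theta]$. If $Y_j^*$ is an independent copy of $Y_j$ given $x$, then
$$\operatorname{Var}(\phi(Y_j-a_j)\mid x)\le\mathbb E\big[(Y_j-Y_j^*)^2\,1\{|Y_j-a_j|>\Theta\}\mid x\big]\le C\tau^2\sqrt{\pi_j}.$$
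Because $G_j$ is centered given $x$,
$$\big|\mathbb E[\phi(Y_j-a_j)G_j\mid x]\big|\le C\tau^2\pi_j^{1/4}\le\frac{\epsilon\kappa}{m}\tau^2+C\pi_j .$$
The last step uses Young's inequality and $\tau^2\le8m$. By (10), $\sum_j\mathbb E\pi_j\le U/\Theta^2$. Hence
$$\mathbb Ef\ge(1-3\epsilon)\kappa V-CV_z-CU/\Theta^2.\tag{11}$$

**Step 4: the exponential moment under the product law.** Under this law, $G$ is replaced by $G'$, formed from $\xi$ and an independent copy $v'$ of $v$. The vector $G'$ is independent of $x$ and has the law of $G$. Since $\mathbb Ev'=0$, we have $\mathbb E_\otimes f=0$.

Let $\bar\psi_j=\mathbb E[\psi_j\mid x]$, and write $f=f_0+f_1$ with $f_0=\langle\bar\psi,G'\rangle$. By (9) and (10), $\mathbb E_\otimes f_0^2\le U$.

Since $\psi$ is 1-Lipschitz, the conditional $L^8$ norm of $\psi_j-\bar\psi_j$ given $x$ is at most $C\tau$. Also, $\|G'\|$ is sub-Gaussian with scale $C$. Thus $\mathbb E_\otimes[f_1^4\mid x]^{1/2}\le C\tau^2$, and
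$$\mathbb E_\otimes f^2\le(1+\epsilon)U+C(V+V_z),\qquad\mathbb E_\otimes[f^4\mid x]^{1/2}\le C(\|\bar\psi\|^2+\tau^2).$$
Furthermore, $|f|\le\sqrt m\,\Theta\|G'\|$. For $0<\lambda\le1/\Theta$, this gives
$$\mathbb E_\otimes[(e^{\lambda|f|}-1)^2\mid x]^{1/2}\le C\lambda\Theta .$$
Using $e^u-1-u\le\frac12u^2e^{|u|}$ and conditional Cauchy–Schwarz, we obtain
$$\mathbb E_\otimes(e^{\lambda f}-1)\le\frac{\lambda^2}2\big[(1+\epsilon+C\lambda\Theta)U+C(V+V_z)\big].\tag{12}$$

**Step 5: summation.** Choose $\lambda=\sqrt2\,\nu/p$ and $\Theta=\nu^{-3/4}$. As $\nu\to0$, the quantities $\lambda$, $\lambda\Theta$ and $1/(\lambda\Theta^2)$ all tend to zero. Apply (F1) to $\lambda f$ and insert (10)–(12). For $\nu$ below a constant $\nu_0$, the result is
$$(1-4\epsilon)\kappa V\le(1+\epsilon)^5\Big(\frac{\mathsf I}{\lambda}+\frac{\lambda p^2BV_z}2\Big)+CV_z .$$

Now average over the past and sum over the cubes. The values of $\mathsf I$ sum to at most $R$ by (8), and those of $V_z$ sum to at most $n\delta$. Conditioning on all observations can only reduce the mean squared error, so the values of $V$ sum to at least $(1-\epsilon)\mathbb E\|c-\hat c\|^2/B$. By (6),
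$$\frac R\lambda=\frac{\lambda p^2nB\delta}2=\frac{pn\Delta}{\sqrt2}.$$
Therefore $\mathbb E\|c-\hat c\|^2/(nB)\le(1+O(\epsilon))\Lambda\Delta+C\delta$. The first assertion follows from $\|x-\hat c\|^2\le(1+\epsilon)\|c-\hat c\|^2+CnB\delta$.

For the second assertion, note that $\mathcal E^*$ is nondecreasing in $\delta$. Apply the first with $\delta$ replaced by $\max\{\delta,R/(nB\nu_0^2)\}$. ∎

### 5.2 Proof of Theorem 4.2

We construct a random signal, independent of the masks, whose codeword cannot be identified even approximately.

**Step 1: parameters.** Choose a pattern $w^0\in[-1,1]^{B_0\times T}$ and $\beta>0$ such that
$$\Sigma=(\Xi(w^0)+\beta I)^{1/2}\quad\text{satisfies}\quad k:=\operatorname{tr}\Sigma\le(1+\epsilon)\kappa V(w^0).$$
By continuity, we may take the values and probabilities of $w^0$ to be rational. These choices do not depend on $n$ or $B$. Put
$$a=1-\epsilon,\qquad N=\Big\lfloor\frac{a\sqrt2\,pn\Delta}{k}\Big\rfloor,\qquad\sigma^2=\frac{\delta}{\sqrt2\,p\Delta},\qquad\vartheta=\frac1{B\sigma^2}=\sqrt2\,p\nu .$$
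In regime (2), we have $B,N\to\infty$ and $\sigma,\vartheta,N/n\to0$. Also, $N\vartheta$ is of order $R$, and
$$N\sigma^2k\le an\delta,\qquad\frac{a^2\vartheta Nk}{2p^2}\le a^3R.\tag{13}$$
Since $N/n\to0$, we can place $N$ translates of $T$ in $\mathcal P$ at mutual distance at least $g$, where $g\to\infty$. Call them blocks.

**Step 2: a random codeword.** Let $q$ be the largest multiple of the common denominator of the probabilities of $w^0$ such that $qB_0\le B$. Make a list of $q$ values of $w^0$ in exactly their prescribed proportions. Independently on each block, concatenate this list in time in uniformly random order. Set all remaining entries to zero.

Write the resulting array as $\mu+v$, where $\mu$ is its mean. Deterministically,
$$\sum_iv_{ij}=0\ \text{ for every }j,\qquad\|v\|^2=W:=NqB_0V(w^0).$$
If $\Gamma$ is the covariance matrix of $w^0$, the covariance of one concatenation is
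$$\frac q{q-1}\Big(I_q-\frac{\mathbf 1\mathbf 1^\top}q\Big)\otimes\Gamma\ \preceq\ \frac q{q-1}I_q\otimes\Gamma .$$
Let $X_j=\langle D_j,v_j\rangle/\sqrt B=\langle D_j-p\mathbf 1,v_j\rangle/\sqrt B$, and let $X_{(b)}$ be its restriction to block $b$. The last display and stationarity give $\mathbb EX_{(b)}X_{(b)}^\top\preceq\frac q{q-1}\Xi(w^0)$. Thus $Q_b=X_{(b)}^\top\Sigma^{-1}X_{(b)}$ has mean at most $k+o(1)$. By (R3), its second moment is bounded.

Let $\mathcal F_b$ be generated by the masks and the array $v$ on earlier blocks. For $j$ in block $b$, (R2) and the law of total covariance give $\|\operatorname{Cov}(\mathbb E[D_j\mid\mathcal F_b])\|\le\varphi(g)$. Together with the covariance bound in (R2), this yields
$$\mathbb E\big|\mathbb E[Q_b\mid\mathcal F_b]-\mathbb EQ_b\big|\le C\varphi(g).$$
The differences $Q_b-\mathbb E[Q_b\mid\mathcal F_b]$ are orthogonal and have bounded variance. Hence
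$$\frac1N\sum_bQ_b\le k+o_P(1).\tag{14}$$

Let $|D_j|$ be the number of ones in $D_j$. Put $u_j=\langle D_j,v_j\rangle/|D_j|$, with $0/0=0$. By (R3), $|D_j|$ is within $B^{3/4}$ of $Bp$ except with probability $2e^{-\sqrt B/C}$. When it is, $p\sqrt B\,u_j=(1+O(B^{-1/4}))X_j$. Both $p\sqrt B\,u_j$ and $X_j$ are always at most $2\sqrt B$ in absolute value. It follows that $\mathbb E|p\sqrt B\,u_j-X_j|^4\to0$.

Define $h_b=(a/\sigma)\Sigma^{-1/2}u_{(b)}$. Then $\mathbb E\|h_b\|^3\le C\vartheta^{3/2}$. By (13), (14) and Markov's inequality, with probability $1-o(1)$,
$$\frac12\sum_b\|h_b\|^2\le(a^3+o(1))R,\qquad\sum_b\|h_b\|^3\le N\vartheta^{5/4}=o(R).\tag{15}$$

**Step 3: the codebook.** Draw $M=\lfloor e^R\rfloor$ independent copies $v^1,\dots,v^M$, and put $c^s=a(\mu+v^s)$. For $s\ne s'$, the inner product $\langle v^s,v^{s'}\rangle$ is a sum of $N$ independent centered terms bounded by $W/N$. By Hoeffding's inequality, it exceeds $\epsilon W/2$ with probability at most $e^{-\epsilon^2N/8}$.

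Since $R=o(N)$, we can fix a codebook with two properties:

- All these inner products are at most $\epsilon W/2$.
- For a uniform index $s$ and random masks, (15) holds with probability $1-o(1)$.

Call $\hat x$ *close* to $c^s$ if $\|\hat x-c^s\|^2\le a^3W$. In that case, the cosine of the angle between $\hat x-a\mu$ and $v^s$ is at least $\sqrt\epsilon$. If $\hat x$ is close to $e_0$ codewords, summing the corresponding unit vectors gives $e_0\sqrt\epsilon\le\sqrt{e_0+e_0^2\epsilon/2}$. So no point is close to more than $2/\epsilon$ codewords.

**Step 4: the signal.** We add static Gaussian noise, with a gradual cutoff that keeps the signal in the cube. Let $\zeta_b\sim\mathcal N(0,I_T)$ be independent, and let
$$\chi(\zeta)=\min\{1,(2-\sqrt\sigma\,\|\zeta\|)_+\}.$$
Given the $\zeta_b$, draw independent $J_b\sim\mathrm{Bern}(\chi(\zeta_b))$.

The numbers $u_j$ take finitely many rational values. Hence some lattice in $\mathbb R$ of spacing at most $\sigma^2$ contains every possible value of $au_j$. Let $\operatorname{rd}$ denote entrywise rounding down to this lattice. Set
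$$z_{(b)}=\operatorname{rd}(\sigma\Sigma^{1/2}\zeta_b)\cdot1\{\|\zeta_b\|\le3/\sqrt\sigma\}.$$
With $s$ uniform, define
$$x_j=a(\mu_j+J_bv^s_j)+z_j\mathbf 1\qquad\text{for }j\text{ in block }b,$$
and $x_j=0$ elsewhere. This signal is independent of the masks and takes finitely many values. Since $|z_j|\le C\sqrt\sigma$, it eventually lies in the cube.

A block with $J_b=1$ contributes $B\|z_{(b)}\|^2$ to $\|x-c^s\|^2$. A block with $J_b=0$ contributes at most $CB$, and $\Pr(J_b=0)=o(\sigma^2)$. The law of large numbers, Markov's inequality and (13) give
$$\|x-c^s\|^2\le NB\sigma^2(k+o_P(1))\le(a+o_P(1))\,nB\delta.\tag{16}$$

**Step 5: what the decoder sees.** Put $t_b=\zeta_b+J_bh_b$. For $j$ in block $b$,
$$y_j-a\langle D_j,\mu_j\rangle=|D_j|\cdot\operatorname{rd}(\sigma\Sigma^{1/2}t_b)_j\cdot1\{\|\zeta_b\|\le3/\sqrt\sigma\}.$$
Let $\mathcal B=\{b:J_b=1,\ \|h_b\|>1/\sqrt\sigma\}$. On $\mathcal B$, the indicator above equals one. Off $\mathcal B$, it equals $1\{\|t_b\|\le3/\sqrt\sigma\}$. Therefore $y$ is a function of $(D,t,\mathcal B)$, where $t=(t_b)_b$, and this function does not depend on $s$.

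Under (15), $|\mathcal B|\le N\vartheta^{5/4}$. The number of sets of at most this size is $\exp(O(N\vartheta^{5/4}\ln(1/\vartheta)))=e^{o(R)}$.

Given $(s,D)$, the $t_b$ are independent. Let $P_0$ denote standard Gaussian measure. The density of $t_b$ relative to $P_0$ is $L_{h_b}$, where
$$L_h(t)=\chi(t-h)\,e^{\langle h,t\rangle-\|h\|^2/2}+1-\chi(t).$$
We claim that
$$\frac1\epsilon\ln\mathbb E_0L_h^{1+\epsilon}\le\frac{(1+\epsilon)(1+\sqrt\sigma)^2}2\|h\|^2+C\|h\|^3.\tag{17}$$
Since $\chi$ is $\sqrt\sigma$-Lipschitz,
$$|L_h(t)-1|\le\big|e^{\langle h,t\rangle-\|h\|^2/2}-1\big|+\sqrt\sigma\,\|h\|.$$
For $\|h\|\le1$, the first term has $L^2(P_0)$ norm $(e^{\|h\|^2}-1)^{1/2}\le\|h\|+C\|h\|^3$ and $L^3(P_0)$ norm at most $C\|h\|$. The claim then follows from $\mathbb E_0L_h=1$ and
$$(1+u)^{1+\epsilon}\le1+(1+\epsilon)u+\tfrac12\epsilon(1+\epsilon)u^2+C|u|^3\qquad(u\ge-1).$$
For $\|h\|>1$, use $L_h\le1+e^{\langle h,t\rangle-\|h\|^2/2}$, which gives $\mathbb E_0L_h^{1+\epsilon}\le4e^{\|h\|^2}$. This proves (17).

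Since $(1+\epsilon)a^3<a$, every pair $(s,D)$ satisfying (15) eventually has $\mathbb E_0\prod_bL_{h_b}^{1+\epsilon}\le e^{\epsilon aR}$. For such a pair, Hölder's inequality gives
$$\Pr(t\in\mathcal A\mid s,D)\le\big(e^{aR}P_0(\mathcal A)\big)^{\epsilon/(1+\epsilon)}\quad\text{for every Borel set }\mathcal A.\tag{18}$$

**Step 6: every decoder fails.** Fix a decoder and the masks. Let $\mathcal A_s$ be the set of $t$ for which some $\mathcal B$ of size at most $N\vartheta^{5/4}$ makes the output close to $c^s$. These sets are Borel, because $y$ is a countably valued Borel function of $t$. Each $t$ lies in at most $(2/\epsilon)e^{o(R)}$ of them.

By (18) and concavity, the probability that the output is close to the true codeword is at most
$$o(1)+\Big(\frac{2e^{aR+o(R)}}{\epsilon M}\Big)^{\epsilon/(1+\epsilon)}=o(1).$$
Combine this with (16). With probability $1-o(1)$, we have $x\in\mathcal Q(\mathcal C)$ and
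$$\|x-\hat x\|\ge\sqrt{a^3W}-\sqrt{nB\delta}.$$
The choices of $N$ and $k$ give $W/(nB)\ge(a^2-o(1))\Lambda\Delta$. Since $\delta\ll\Delta$, the normalized squared error is at least $(a^5-o(1))\Lambda\Delta$.

The signal is independent of the masks, so averaging yields a fixed $x\in\mathcal Q(\mathcal C)$ for which this holds with probability $1-o(1)$. Equation (4) now follows from Theorem 4.1. ∎

### 5.3 Proof of Theorem 4.3

**Positivity.** The matrices $\operatorname{Cov}(D_j)$ are Toeplitz, with continuous symbol $p(1-p)\int S(\theta,\omega)\,d\omega$. By (R1), this symbol is bounded away from zero. So $S(\theta,\cdot)$ never vanishes identically, and the continuous function $\Psi$ has a positive minimum.

**Lower bound.** Given a pattern, put $\hat v_j(\theta)=\sum_iv_{ij}e^{\mathrm ii\theta}$. In the Hilbert space of square-integrable functions of $(v,\theta,\omega)$, let
$$Y_j=B^{-1/2}\hat v_j(\theta)e^{\mathrm ij\cdot\omega},\qquad X_j=\sqrt{S(\theta,\omega)}\;Y_j .$$
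The $Y_j$ are orthogonal, and $\|Y_j\|^2=\mathbb E\|v_j\|^2/B\le1$. The operator with columns $Y_j$ is therefore a contraction. The Gram matrix of the $X_j$ is $\Xi(w)/(p(1-p))$. Duality between the trace norm and the operator norm gives
$$\frac{\operatorname{tr}\Xi(w)^{1/2}}{\sqrt{p(1-p)}}\ge\sum_j\langle X_j,Y_j\rangle=\frac1B\sum_j\mathbb E\int|\hat v_j(\theta)|^2\Psi(\theta)\,d\theta\ge V(w)\min_\theta\Psi(\theta).$$

**Upper bounds.** Let $T$ be a cube. For $\theta\in\{0,\pi\}$, take $w_{ij}=\pm\cos(i\theta)$, with a single fair sign. Then $V(w)=|T|$. As $B\to\infty$, the matrix $\Xi(w)/(p(1-p))$ tends to the Toeplitz matrix with symbol $S(\theta,\cdot)$. Letting $T$ grow and using (F4) gives $\sqrt\eta\le\Psi(\theta)$.

For general $\theta$, take $w_{ij}=\cos(i\theta+\phi)$, with $\phi$ uniform on $\{0,\pi/2,\pi,3\pi/2\}$. Now $V(w)=|T|/2$, and the limiting symbol is $\frac14(S(\theta,\cdot)+S(-\theta,\cdot))$. Hence $\sqrt\eta\le\Psi(\theta)+\Psi(-\theta)=2\Psi(\theta)$.

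**Strict loss.** Write $\gamma=\gamma(l,t)$, and let $(s_i)$ be independent fair signs.

If $t\ne0$, use two pixels, with $w_{i,0}=s_i$ and $w_{i,t}=s_{i-l}$. Then $V(w)=2$, and the eigenvalues of $\Xi(w)/(p(1-p))$ tend to $1\pm\gamma$ as $B\to\infty$. Thus
$$\eta\le\frac{1+\sqrt{1-\gamma^2}}2\le1-\frac{\gamma^2}4 .$$

If $t=0$, we may assume $l>0$. Use one pixel and $2l$ frames, with $w_i=s_i$ and $w_{i+l}=\pm s_i$ for $i\le l$. Choosing the sign opposite to that of $\gamma$ gives $\eta\le1-|\gamma|\le1-\gamma^2/4$.

Finally, uncorrelated masks have $S\equiv1$, so (5) gives $\eta=1$. ∎

### 5.4 Proof of Corollary 4.4

The condition on $B$ is equivalent to $\Delta=O(\delta)$. It is sufficient by the second assertion of Theorem 4.1.

For necessity, suppose that $\Delta/\delta\to\infty$ along a subsequence. Regime (2) is equivalent to $R_-\ll R\ll R_+$, where
$$R_-=\max\{1,n\delta/B\},\qquad R_+=\min\{nB\delta,\ n/(B\delta)\}.$$
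The hypotheses give $R\gg R_-$ and $R_+\gg R_-$. Replacing $R$ by $\min\{R,\sqrt{R_-R_+}\}$ cannot increase $\mathcal E^*$, and it places the parameters in regime (2). Theorem 4.2 then gives $\mathcal E^*/\delta\to\infty$ along the subsequence. ∎

### 5.5 Proof of Corollaries 4.5 and 4.6

With independent frames, $\Psi$ is constant, so the bounds in (5) coincide. The Markov chain has correlations $\alpha^{|t|}$ and spectrum $(1-\alpha^2)/|1-\alpha e^{\mathrm i\omega}|^2$. Parseval's identity for $(1-\alpha e^{\mathrm i\omega})^{-1/2}$ gives
$$\int\frac{d\omega}{|1-\alpha e^{\mathrm i\omega}|}=\sum_{k\ge0}\binom{2k}k^2\Big(\frac\alpha4\Big)^{2k}=\frac2\pi K(\alpha).$$
This proves Corollary 4.5.

In the out-of-frame model, $\Psi(\theta)^2=(1-\alpha^2)/|1-\alpha e^{\mathrm i\theta}|^2$. Its minimum is $(1-|\alpha|)/(1+|\alpha|)$, attained at $0$ or $\pi$. The bounds in (5) again coincide.

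For $\alpha\ne0$, the numbers $\sqrt{\eta_{\rm out}}$, $\sqrt{\eta_{\rm in}}$ and $1$ are the minimum, the mean and the root mean square of one nonconstant continuous function. They are therefore strictly increasing. ∎

## 6 Conclusions

For every fixed regular mask law, we determined the minimax error of noiseless compression-based SCI in regime (2), including its constant. In this setting, the conclusion of Zhao and Jalali that dependence is harmful holds for the best decoder exactly when the dependence creates correlation. The efficiency $\eta$ gives the size of the loss.

These results concern the worst signal class of a given rate and distortion, so correlated masks may still help on a particular class. They do not cover measurement noise, or densities and correlation lengths that vary with $B$. Our upper bound is in expectation and comes from a minimax theorem. Finding an efficient decoder that attains (4) remains open.

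## Appendix A: Standard tools

Let $P$ and $Q$ be probability measures, and let $\mathsf I$ be the relative entropy of $P$ with respect to $Q$, in nats.

**(F1)** For bounded $f$, the Donsker–Varadhan inequality gives
$$\mathbb E_Pf\le\mathsf I+\ln\mathbb E_Qe^f\le\mathsf I+\mathbb E_Q(e^f-1).$$

**(F2)** If $|F|\le\Theta$, then $(\mathbb E_QF^2)^{1/2}\le(\mathbb E_PF^2)^{1/2}+\Theta\sqrt{\mathsf I}$. This follows from the triangle inequality and $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathsf I$.

**(F3)** (Fan [15].) Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a convex set. If $F$ is convex and lower semicontinuous on $\mathcal X$ and concave on $\mathcal Y$, then $\min_{\mathcal X}\sup_{\mathcal Y}F=\sup_{\mathcal Y}\min_{\mathcal X}F$.

**(F4)** (Szegő; see [16].) Let $\Gamma_T=(g(j-j'))_{j,j'\in T}$, where $g$ is absolutely summable on $\mathbb Z^d$ and has symbol $\hat g\ge0$. Along growing cubes,
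$$|T|^{-1}\operatorname{tr}\Gamma_T^{1/2}\to\int\sqrt{\hat g}.$$
In any dimension, the corresponding limit for integer powers follows by expanding the trace. The square root then follows by polynomial approximation.

## Appendix B: Regularity of the examples

The correlations are absolutely summable in all three cases.

**In-frame Markov masks.** The frames stay independent after conditioning on $\mathcal U$. Hence the covariance matrices in (R1) and (R2) are diagonal, (R1) is immediate, and (R3) is Hoeffding's lemma.

The $k$-step transition probabilities equal the stationary probabilities times $1+O(|\alpha|^k)$. By the Markov property, the conditional law of $(D_{ij},D_{ij'})$ is therefore within $O(|\alpha|^g)$ of its unconditional law. This includes the case where $\mathcal U$ separates the two pixels, since then $|j-j'|\ge2g$. Thus (R2) holds.

**Out-of-frame Markov masks.** Pixels are independent, so (R2) is trivial. The spectrum is bounded away from zero, which gives (R1).

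For $i\ge2$, the variables $(D_{ij}-p)-\alpha(D_{i-1,j}-p)$ are martingale differences bounded by one. The sum $\langle D_j-p\mathbf 1,v\rangle$ is a linear combination of these and $D_{1j}-p$, with coefficient vector of norm at most $\|v\|/(1-|\alpha|)$. The conditional Hoeffding lemma gives (R3).

**Finitely dependent masks satisfying (R1).** Suppose that sets of sites at distance greater than $\ell_0$ are independent. Conditioning has no effect when $g>\ell_0$, which gives (R2). For (R3), split the frames into residue classes modulo $\ell_0+1$. Apply Hoeffding's lemma within each class and Hölder's inequality across classes.
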